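\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{Defn}{Definition}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}
\begin{frontmatter}

\title{The Optimal Regret of Deterministic $k$-Round Searches for Minimal Cost Nodes in Driftless LQG-GMFGs with a Common Initial Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The search for a node of least equilibrium cost is analysed for scalar, driftless, infinite horizon linear quadratic Gaussian (LQG) Graphon Mean Field Games (GMFGs) with a common nonzero initial mean. One application of the graphon operator reveals the degrees. We consider all deterministic rules which apply it in $k$ adaptive rounds, to finitely many functions per round. Their least worst case regret over $[0,1]$-valued graphons is determined up to absolute constant factors, for every $k$. It is an explicit multiple of $k^{-3/2}(\gamma/\sqrt{8k})^{k}$, where $\gamma\in(0,1)$ is given by the coefficients of the game. Furthermore, for every $k$, a smooth finite rank graphon is constructed whose unique node of maximal degree is a strict local maximum of the first $k$ walk densities and is also a strict local \emph{maximum} of the cost.
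\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

This paper concerns the comparison of nodes in Graphon Mean Field Games, the games on dense infinite networks introduced in \cite{CH18}. Nodes at which the equilibrium cost is stationary were studied in \cite{FCH21}. For an infinite horizon LQG model, \cite{FGC22} computed this cost on finite rank graphons, stated conditions under which local maxima of the degree are local minima of the cost, and left their relaxation open. More general cost formulas and sufficient conditions for local minimality appear in \cite{FGCH24}. Here we determine how far criteria of this type can go. The degree is obtained by applying the graphon operator once. We allow $k$ rounds of applications, with arbitrary deterministic processing, and find up to absolute constants how close to the minimal cost one can be sure to come.

Several ingredients have precedents. The centrality of \cite{Katz53} describes equilibria of static network games in \cite{BCZ06} and of a finite horizon graphon game in \cite{LS23}. Geometrically convergent bounds on it, based on the first $k$ walk counts, are used in \cite{GBGBM18}. Our upper bound refines the estimate $(C/\sqrt k)^k$ for conjugate gradients on Hilbert--Schmidt perturbations of the identity (see \cite{Winther80,Karatson05}). Our lower bound uses the idea of a tridiagonal operator which is disclosed one vector at a time (see \cite{Nemirovsky92}). The difference is that a graphon must satisfy $0\le g\le1$ pointwise, and the rotations used in that method do not preserve this constraint. Tridiagonal graphons built on $k$ equal disjoint blocks have couplings of order $1/k$, and yield only $k^{-k}e^{O(k)}$. The main step below is a packing of rectangles which gives couplings of size about $1/\sqrt{8k}$ and loses only a constant factor in their whole product. To our knowledge, no lower bound for this search problem has been published.

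The model is that of \cite{FGC22}. It describes the limit of games in which large clusters of agents occupy the nodes of a large dense graph, and each agent tracks a weighted sum of the cluster averages. The limit network is a graphon, that is, a symmetric Borel function $g:[0,1]^2\to[0,1]$. The representative agent at node $\alpha\in[0,1]$ has the scalar state
\begin{equation}\label{dyn}
dx^\alpha_t=bu^\alpha_t\,dt+\sigma\,dw^\alpha_t,\qquad x_0^\alpha\sim\mathcal N(m^\alpha,\nu^2),
\end{equation}
where $w^\alpha$ is a Brownian motion independent of $x_0^\alpha$. Given a deterministic mean field $z^\alpha$, the agent minimizes
\begin{equation}\label{cost}
\mathbb E\int_0^\infty e^{-\rho t}\big[r(u^\alpha_t)^2+(x^\alpha_t-z^\alpha_t)^2\big]dt
\end{equation}
over progressively measurable controls which satisfy $\mathbb E\int_0^\infty e^{-\rho t}(u_t^\alpha)^2dt<\infty$. Here $b\ne0$ and $r,\rho>0$.

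\begin{Defn}[Equilibrium]
A measurable mean field $z$ with $\sup_\alpha\int_0^\infty e^{-\rho t}(z^\alpha_t)^2dt<\infty$ is an equilibrium if the optimal states satisfy
\[
z^\alpha_t=\int_0^1g(\alpha,\beta)\,\mathbb E[x^\beta_t]\,d\beta\quad\text{for all }\alpha,t.
\]
The minimal value of \eqref{cost} is then denoted $J(\alpha)$.
\end{Defn}

Suppose that $m^\alpha=m\neq0$ at all nodes, and put
\begin{gather}
\kappa=\frac{b^2}{r},\qquad \theta=\sqrt{\frac{\rho^2}{4}+\kappa},\qquad \gamma=\frac{\kappa}{\theta^2}\in(0,1),\notag\\
\varepsilon_k=\frac{m^2}{\theta}\,k^{-3/2}\Big(\frac{\gamma}{\sqrt{8k}}\Big)^{k},\qquad k\ge1.\label{eps}
\end{gather}
The main result, Proposition~\ref{main}, is that the least worst case regret of deterministic $k$-round rules lies between $c\varepsilon_k$ and $C\varepsilon_k$. Proposition~\ref{smooth} gives the smooth example announced in the abstract. Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line. They depend neither on $k$ nor on the coefficients of the game.

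\section{The LQG-GMFG Node Search Problem}

\subsection{Costs at Equilibrium}

For a bounded Borel function $f$, define at every node $(gf)(\alpha)=\int_0^1g(\alpha,\beta)f(\beta)d\beta$. The inner product and norm of $L^2([0,1])$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $|A|$ is the Lebesgue measure of $A$. With $p=\langle1,g1\rangle$ denoting the edge density, we have
\begin{equation}\label{norms}
|(gf)(\alpha)|\le\|f\|,\qquad \|g\|_{\rm op}^2\le\iint g^2\le p .
\end{equation}

\textbf{Assumption (H1)} The edge density satisfies $p<1$.

\textbf{Assumption (H2)} There is $m\ne0$ such that $m^\alpha=m$ for all $\alpha$.

These are equivalent to Assumptions (A1) and (A3) of \cite{FGC22}. The first excludes only the graphon equal to $1$ almost everywhere. Finite rank is not assumed.

The \emph{walk densities} are $\delta_j=g^j1$, $j\ge0$. Thus $\delta_1$ is the degree, and $0\le\delta_j\le\delta_1\le1$ for $j\geq1$. For $0<q<1$ put
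\begin{gather*}
B_q=\sum_{j\ge0}q^j\delta_j=(I-qg)^{-1}1,\\
K_q=gB_q,\qquad U_q=1-(1-q)K_q .
\end{gather*}
The function $K_q$ is a Katz centrality. Observe that
\begin{equation}\label{Ubounds}
B_q\ge1,\qquad 1-\delta_1\le U_q\le1 .
\end{equation}
On $(0,\gamma)$ consider the measure
\[
d\mu(q)=\frac1{\pi\sqrt\kappa}\sqrt{\frac1q-\frac1\gamma}\;dq .
\]
Its moments are beta integrals,
\[
M_k:=\int q^kd\mu=\frac{\gamma^k}{\pi\theta}\,\frac{\Gamma(k+\frac12)\Gamma(\frac32)}{\Gamma(k+2)},
\]
so Stirling's formula gives
\begin{equation}\label{moments}
c\,\varepsilon_k\le m^2M_k\,(8k)^{-k/2}\le C\varepsilon_k,\qquad k\ge1 .
\end{equation}
Finally, let $\Pi=1/(\theta+\rho/2)$ be the positive root of the Riccati equation $\kappa\Pi^2+\rho\Pi=1$.

\begin{prop}\label{rep}
Let (H2) hold. Then there is a unique equilibrium and, for every $\alpha\in[0,1]$,
\begin{equation}\label{J}
J(\alpha)=\Pi\Big(\nu^2+\frac{\sigma^2}{\rho}\Big)+m^2\int\frac{U_q(\alpha)^2}{1-q}\,d\mu(q).
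\end{equation}
Consequently, for any two nodes,
\begin{multline}\label{diff}
J(\alpha)-J(\alpha')=m^2\int\big[K_q(\alpha')-K_q(\alpha)\big]\\
\times\big[U_q(\alpha)+U_q(\alpha')\big]\,d\mu(q).
\end{multline}
\end{prop}

\begin{pf}
Fix $z$, and split the state and the control into their means and their centred parts. The cost splits accordingly. The centred part is the standard discounted regulator problem, whose optimal control is centred and whose value is $\Pi(\nu^2+\sigma^2/\rho)$.

For the mean part set
\[
Y^\alpha_t=e^{-\rho t/2}(\mathbb E[x^\alpha_t]-m),\qquad Z^\alpha_t=e^{-\rho t/2}(z^\alpha_t-m).
\]
Since $\dot Y+\frac\rho2Y=be^{-\rho t/2}\mathbb E[u_t]$ and $Y_0=0$, admissible mean controls correspond exactly to $Y\in H^1_0(0,\infty)$. As $\int Y\dot Y=0$, their cost is
\[
\int_0^\infty\Big[\frac1\kappa\Big(\dot Y^2+\frac{\rho^2}4Y^2\Big)+(Y-Z)^2\Big]dt .
\]
Apply the unitary Fourier sine transform, denoted by a hat, and put $q=\kappa/(\omega^2+\theta^2)\in(0,\gamma)$. The cost becomes
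\[
\int_0^\infty\Big[\frac{1-q}q\hat Y^2+(\hat Y-\hat Z)^2\Big]d\omega .
\]
Its unique minimizer is $\hat Y=q\hat Z$, which does define an element of $H^1_0$. The minimum is $\int(1-q)\hat Z^2d\omega$.

The transform of $e^{-\rho t/2}$ is $E(\omega)=\sqrt{2/\pi}\,\omega/(\omega^2+\rho^2/4)$. The equilibrium condition therefore reads
\[
\hat Z=q\,g\hat Z-m(1-\delta_1)E .
\]
The right side is a contraction, with constant $\gamma$, for the norm $\sup_\alpha\|\hat Z^\alpha\|_{L^2(0,\infty)}$. Its unique fixed point is
\[
\hat Z=-mE\sum_{j\ge0}q^j(\delta_j-\delta_{j+1})=-mE\,U_q .
\]
The substitution $\omega^2=\kappa(1/q-1/\gamma)$ turns $(1-q)E^2d\omega$ into $d\mu(q)/(1-q)$, which proves \eqref{J}. Factoring the difference of squares gives \eqref{diff}. \qed
\end{pf}

For $g=0$ the agent solves the regulator problem, with value $\Pi(\nu^2+m^2+\sigma^2/\rho)$. Hence
\begin{equation}\label{mass}
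\int\frac{d\mu(q)}{1-q}=\Pi\le\frac1\theta .
\end{equation}

\subsection{Rules with $k$ Rounds}

\begin{Defn}[$k$-Round Rule]
A $k$-round rule is a deterministic procedure which knows the coefficients of the game but not $g$. In each of $k$ rounds it selects finitely many bounded Borel functions $f$, called queries, which may depend in any way on the answers of earlier rounds. It receives the entire functions $gf$. It then outputs a node $\hat\alpha$, and its regret is $J(\hat\alpha)-\inf_\alpha J(\alpha)$.
\end{Defn}

Let $R_k$ be the infimum, over $k$-round rules, of the supremum of the regret over graphons satisfying (H1).

Selecting a node by its degree is a $1$-round rule. The definition also covers $k$ best response iterations on a finite time grid, and message passing networks with $k$ layers of graphon aggregation, of any finite width and with any node features.

\begin{prop}\label{upper}
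Let (H1)-(H2) hold and let $k\ge1$. From the functions $\delta_1,\dots,\delta_k$ one can compute a function $\tilde J$ such that
\[
\sup_\alpha|J(\alpha)-\tilde J(\alpha)|\le C\varepsilon_k .
\]
Moreover, $\tilde J(\alpha)=\tilde J(\alpha')$ whenever $\delta_j(\alpha)=\delta_j(\alpha')$ for all $j\le k$.
\end{prop}

\begin{pf}
We shall approximate $K_q$ by a linear combination $\tilde K_q$ of $\delta_1,\dots,\delta_k$. Let $\tilde U_q$ be $1-(1-q)\tilde K_q$ truncated to $[0,1]$, and define $\tilde J$ by \eqref{J} with $\tilde U_q$ in place of $U_q$. The last assertion is then clear, and
\begin{equation}\label{err}
|J(\alpha)-\tilde J(\alpha)|\le2m^2\int|K_q(\alpha)-\tilde K_q(\alpha)|\,d\mu(q).
\end{equation}
If $k\le3$, take $\tilde K_q=\sum_{j=1}^kq^{j-1}\delta_j$. Its error is at most $\gamma^k/(1-q)$. By \eqref{mass}, the right side of \eqref{err} is at most $2m^2\gamma^k/\theta\le C\varepsilon_k$. From now on let $k\ge4$.

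\textit{Step 1} Orthonormalizing $\delta_0,\delta_1,\dots$ gives the Lanczos vectors $e_0=1,e_1,\dots$, which satisfy, in $L^2$,
\[
ge_j=h_je_{j-1}+a_je_j+h_{j+1}e_{j+1},
\]
with $h_0=0$, $h_j\geq0$ and $a_0=p$. Suppose first that $h_1,\dots,h_k>0$. Let $T=(\langle e_i,ge_j\rangle)_{0\le i,j<k}$, let $(y_j)_{0\le j<k}$ be the first column of $(I-qT)^{-1}$, and put
\[
\tilde B_q=\sum_{j<k}y_je_j,\qquad\tilde K_q=g\tilde B_q .
\]
These objects are computable from $\delta_1,\dots,\delta_k$. We have $(I-qg)\tilde B_q=1-qh_ky_{k-1}e_k$, and Cramer's rule gives $y_{k-1}=q^{k-1}h_1\cdots h_{k-1}/\det(I-qT)$. By \eqref{norms},
\begin{equation}\label{res}
|K_q(\alpha)-\tilde K_q(\alpha)|\le\frac{q^k\,h_1\cdots h_k}{(1-\sqrt p)\det(I-qT)} .
\end{equation}
If instead the process stops with $h_j=0$ for some $1\le j\le k$, the same construction with $j$ in place of $k$ gives $\tilde K_q=K_q$, and there is nothing more to prove.

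\textit{Step 2} Put $v=p(1-p)\le\frac14$ and $A=\sum_{j=1}^{k-1}a_j^2$. Bessel's inequality gives
\[
p^2+A+2\sum_{j=1}^kh_j^2\le\iint g^2\le p .
\]
By the inequality of arithmetic and geometric means,
\begin{equation}\label{prod}
h_1\cdots h_k\le\Big(\frac{v-A}{2k}\Big)^{k/2}\le\Big(\frac v{2k}\Big)^{k/2}e^{-2kA}.
\end{equation}
Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $T$. Then $p\le\lambda_1\le\sqrt p$ and $\sum_i\lambda_i^2\le p$, so that
\[
\sum_{i\ge2}\lambda_i^2\le\frac14,\qquad\sum_{i\ge2}\lambda_i\le\sum_{j=1}^{k-1}a_j\le\sqrt{kA}.
\]
Since $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$, we obtain
\begin{equation}\label{det}
\det(I-qT)\ge(1-\sqrt p)\,e^{-\sqrt{kA}-1/4}.
\end{equation}
Now $\sqrt{kA}-2kA\le\frac18$. Also $(4v)^{k/2}\le16v^2\le64(1-\sqrt p)^2$, because $k\ge4$. Inserting \eqref{prod} and \eqref{det} in \eqref{res} yields
\[
|K_q(\alpha)-\tilde K_q(\alpha)|\le64e^{3/8}\,q^k(8k)^{-k/2}.
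\]
The result follows from \eqref{err} and \eqref{moments}. \qed
\end{pf}

\section{Extremal Networks and the Optimal Regret}

\subsection{Chains of Rectangles}

In this section intervals have positive length and are of the form $[s,t)$, or $[s,1]$ at the right end. All the sets which we choose are nonempty finite unions of intervals.

\begin{Defn}[Chain]
A chain of length $k$ is a sequence of sets $A_0,\dots,A_k$ such that the $2k$ rectangles
\[
A_{j-1}\times A_j,\quad A_j\times A_{j-1},\qquad1\le j\le k,
\]
are pairwise disjoint. Its weight is $W=\prod_{j=0}^k|A_j|$.
\end{Defn}

Sets which are far apart in a chain may overlap. In $[0,1]$ one has $\sum_j|A_{j-1}||A_j|\le\frac12$, whence $W\le(2k)^{-k/2}$. We show that this bound is attained up to a constant.

\begin{prop}\label{chain}
For every $k\ge1$, every interval $S$ contains a chain of length $k$ with $W\ge c\,|S|^{k+1}(2k)^{-k/2}$.
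\end{prop}

\begin{pf}
By scaling we may take $S=[0,1]$.

\textit{Step 1 (even length)} Let $k=2l$. Choose $n=4d+1$ with $d\ge1$ and $l\le n\le l+4$. Divide $[0,1]$ into equal intervals $I_i$, $i\in\mathbb Z/n\mathbb Z$, and put
\[
F_i=I_{i+1}\cup I_{i+3}\cup\dots\cup I_{i+2d-1}.
\]
Consider the sequence
\[
F_0,\ I_0,\ F_1,\ I_1,\ \dots,\ I_{l-1},\ F_l .
\]
The two neighbours $F_i,F_{i+1}$ of $I_i$ are disjoint, with union $I_{i+1}\cup I_{i+2}\cup\dots\cup I_{i+2d}$. As $4d<n$, the squares $I_i\times I_{i+j}$, $1\le j\le2d$, and their transposes are all distinct. The sequence is therefore a chain, of weight
\[
\frac dn\Big(\frac d{n^2}\Big)^l=\frac dn\Big(1-\frac1n\Big)^l\Big(\frac ln\Big)^l(4l)^{-l}\ge\frac{e^{-4}}{20}(2k)^{-k/2}.
\]
Both of its end sets have measure less than $\frac14$.

\textit{Step 2 (a connecting chain of odd length)} Let $X,Y$ be the two halves of $[0,1]$. Let $n\ge3$ now be arbitrary, and put
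\[
t=\frac1{2(\sqrt n+\sqrt{n-1})}\ge(16n)^{-1/2}.
\]
Partition $X$ into sets $X_1,\dots,X_n$ with $|X_1|=t$ and
\[
|X_i|=t(\sqrt i-\sqrt{i-2})\ge\frac t{\sqrt{i-1}},\qquad2\le i\le n .
\]
These measures add up to $\frac12$. The set $\bar X_i=X_i\cup X_{i-2}\cup\cdots$ has measure $t\sqrt i$. Define $Y_i$ and $\bar Y_i$ in the same way inside $Y$, and consider the sequence
\begin{multline*}
\bar Y_n,\ X_n,\ \bar Y_{n-1},\ X_{n-1},\ \dots,\ X_2,\ \bar Y_1,\\
\bar X_1,\ Y_3,\ \bar X_2,\ Y_4,\ \dots,\ Y_n,\ \bar X_{n-1}.
\end{multline*}
It has length $N=4n-5$ and alternates between $Y$ and $X$. Its rectangles in $X\times Y$ are the following.
\begin{itemize}
\item For $i\geq2$, the two rectangles at $X_i$ partition the set $X_i\times(Y_1\cup\dots\cup Y_i)$.
\item The rectangle $\bar X_1\times\bar Y_1$ equals $X_1\times Y_1$.
\item For $j\ge3$, the two rectangles at $Y_j$ partition the set $(X_1\cup\dots\cup X_{j-1})\times Y_j$.
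\end{itemize}
They are disjoint and their transposes lie in $Y\times X$, so the sequence is a chain. Its weight is
\begin{multline*}
|\bar Y_n|\,|\bar X_1|\prod_{i=2}^n|X_i||\bar Y_{i-1}|\prod_{j=3}^n|Y_j||\bar X_{j-1}|\\
\ge\tfrac14\,t^{N}\ge\tfrac14(16n)^{-N/2}.
\end{multline*}
Both of its end sets have measure greater than $\frac18$.

\textit{Step 3 (odd length)} For odd $k<25$, take $k+1$ disjoint intervals and decrease $c$. For odd $k\ge25$, let $n=\lfloor k/8\rfloor$ and $N=4n-5$. The number $k-N$ is even and lies between $k/2$ and $k/2+9$. Write it as $k_1+k_2$, with $k_1,k_2$ positive, even and at most $k/4+6$.

Step 1 provides a chain of length $k_1$ in $Y$ and a chain of length $k_2$ in $X$. Their weights are at least $c(8k_i)^{-k_i/2}$, and their end sets have measure less than $\frac18$. We can thus choose the partitions in Step 2 so that $\bar Y_n$ contains the last set of the first chain and $\bar X_{n-1}$ contains the first set of the second.

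Remove the two end sets from the connecting chain, and insert what remains between the other two chains. The three groups of rectangles lie in $Y\times Y$, in $(X\times Y)\cup(Y\times X)$ and in $X\times X$, and those of the middle group have at most been shrunk. The result is a chain of length $k_1+N+k_2=k$, whose weight is at least the product of the three weights. Since $16n$, $8k_1$ and $8k_2$ are at most $2k+48$,
\[
W\ge c(2k+48)^{-k/2}\ge ce^{-12}(2k)^{-k/2}. \qed
\]
\end{pf}

\subsection{The Graphon of a Chain}

Fix $k\ge1$. Split $[0,1]$ into intervals $S$ and $P$ with $|P|=1/(4k)$, so that $|S|^{k+1}\ge\frac12$. Take a chain $A_0,\dots,A_k$ in $S$ from Proposition~\ref{chain}. Shrinking $A_0$ by a factor of at most $4$, we arrange that
\begin{equation}\label{weight}
|A_0|\le\tfrac14,\qquad2^{-k}W\ge c\,(8k)^{-k/2}.
\end{equation}
Put $A_{k+1}=P$ and $\phi_0=1_{A_0}$. For $1\le j\le k+1$, let $\phi_j=s_j1_{A_j}$, where $s_j$ is a step function with values $\pm1$ such that
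\begin{equation}\label{orth}
\phi_j\perp1_S,\ 1_P,\ \phi_0,\dots,\phi_{j-1}.
\end{equation}
Such signs exist by the theorem of \cite{HR65}: \emph{for real $f_1,\dots,f_n\in L^1([0,1])$ there is a step function $s$, with values $\pm1$ and at most $n$ sign changes, such that $\int sf_i=0$ for all $i$.} The same theorem allows $\phi_j$ to be made orthogonal to any further finite family of bounded functions.

Let $\tau=1/128$, and let $g_0$ equal $\frac12$ on $S\times S$ and $1-\tau$ elsewhere. Writing $(f\otimes f')(\alpha,\beta)=f(\alpha)f'(\beta)$, define
\begin{equation}\label{g}
g=g_0+\sum_{j=1}^{k+1}c_j\big(\phi_{j-1}\otimes\phi_j+\phi_j\otimes\phi_{j-1}\big),
\end{equation}
where $c_1=\dots=c_k=\frac12$ and $c_{k+1}=\tau$. We call $1_S,1_P,\phi_0,\dots,\phi_{k+1}$ the \emph{generators}. The kernel $g$ is a combination of tensor products of generators with nonnegative coefficients. Let $P^\pm=\{\phi_{k+1}=\pm1\}$; by \eqref{orth}, each of these sets has measure $|P|/2$.

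\begin{prop}\label{gap}
Let (H2) hold. For any signs satisfying \eqref{orth}, the kernel \eqref{g} is a step graphon of rank at most $k+4$ which satisfies (H1). The functions $\delta_1,\dots,\delta_k$ are constant on $P$, and
\[
J(\alpha)-J(\alpha')\ge c\,\varepsilon_k\quad\text{for all }\alpha\notin P^+,\ \alpha'\in P^+ .
\]
\end{prop}

\begin{pf}
\textit{Step 1} The rectangles of a chain are disjoint, so $g$ takes values in $\{0,\frac12,1\}$ on $S\times S$. For $\alpha\in P$,
\begin{equation}\label{row}
g(\alpha,\cdot)=1-\tau+\tau\phi_{k+1}(\alpha)\phi_k\in[1-2\tau,1].
\end{equation}
Thus $g$ is a graphon, and its rank is at most the number of generators. By \eqref{orth}, $\delta_1=g_01+\frac12|A_0|\phi_1$. It follows that
\begin{equation}\label{deg}
\delta_1\le\tfrac34\ \text{on }S,\qquad\delta_1=1-\tau\ \text{on }P,\qquad p\le\tfrac34 .
\end{equation}
In particular (H1) holds, and $\langle1,B_q\rangle\le(1-\sqrt p)^{-1}<8$. By induction, for $j\le k$ the function $\delta_j$ lies in the span of $1_S,1_P,\phi_0,\dots,\phi_j$. Hence it is constant on $P$.

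\textit{Step 2} Let $\alpha\in S$ and $\alpha'\in P^+$. Using $B_q\ge1$, \eqref{deg} and \eqref{row},
\begin{align*}
K_q(\alpha)&=\langle1,B_q\rangle-\langle1-g(\alpha,\cdot),B_q\rangle\le\langle1,B_q\rangle-\tfrac14,\\
K_q(\alpha')&\ge(1-2\tau)\langle1,B_q\rangle\ge\langle1,B_q\rangle-\tfrac18 .
\end{align*}
Also $U_q(\alpha)\ge\frac14$ by \eqref{Ubounds}. Since $M_0\ge M_k$, formulas \eqref{diff} and \eqref{moments} give $J(\alpha)-J(\alpha')\ge m^2M_0/32\ge c\varepsilon_k$.

\textit{Step 3} All inner products among the generators and the function $1$ are nonnegative. Therefore every term is nonnegative when $\langle\phi_k,B_q\rangle=\sum_nq^n\langle\phi_k,g^n1\rangle$ is expanded by means of \eqref{g}. Keep only the term with $n=k$ in which the operators $\frac12\phi_j\otimes\phi_{j-1}$, $j=1,\dots,k$, are applied in this order. This gives
\begin{equation}\label{path}
\langle\phi_k,B_q\rangle\ge q^k2^{-k}\langle\phi_0,1\rangle\prod_{j=1}^k\|\phi_j\|^2=q^k2^{-k}W .
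\end{equation}
Let $\alpha\in P^-$ and $\alpha'\in P^+$. By \eqref{row}, we have $K_q(\alpha')-K_q(\alpha)=2\tau\langle\phi_k,B_q\rangle$. By \eqref{Ubounds} and \eqref{deg}, $U_q\ge\tau$ on $P$. Hence \eqref{diff}, \eqref{weight} and \eqref{moments} give
\[
J(\alpha)-J(\alpha')\ge4\tau^2m^2M_k\,2^{-k}W\ge c\,\varepsilon_k . \qed
\]
\end{pf}

\subsection{Matching Bounds}

Let $G_k$ be the supremum of $|J(\alpha)-J(\alpha')|$ over all graphons satisfying (H1) and all pairs of nodes such that $\delta_j(\alpha)=\delta_j(\alpha')$ for $j\le k$.

\begin{prop}[Main Result]\label{main}
Let (H2) hold. There are absolute constants $c,C>0$ such that, for every $k\ge1$,
\[
c\,\varepsilon_k\le R_k\le C\varepsilon_k,\qquad c\,\varepsilon_k\le G_k\le C\varepsilon_k .
\]
The upper bound on $R_k$ is achieved with one query per round. The lower bound holds already for step graphons of rank at most $k+4$, and with the essential infimum of $J$ in the definition of the regret.
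\end{prop}

\begin{pf}
The bounds on $G_k$ follow from Propositions \ref{upper} and \ref{gap}. For the upper bound on $R_k$, query $\delta_{i-1}$ in round $i$, and output a node at which $\tilde J$ is within $\varepsilon_k$ of its infimum.

For the lower bound, fix a $k$-round rule. We choose the signs in \eqref{g} while the rule runs. Let $g_i$ be the graphon obtained by stopping the sum in \eqref{g} at $j=i$; it involves only the signs $s_1,\dots,s_i$. Once the queries of round $i$ are announced, choose $s_i$ so that \eqref{orth} holds and $\phi_i$ is orthogonal to all queries of rounds $1,\dots,i$. Answer each query $f$ of round $i$ by $g_if$.

After the rule has output $\hat\alpha$, choose $s_{k+1}$ so that \eqref{orth} holds and $\phi_{k+1}$ is orthogonal to all queries. Replacing $s_{k+1}$ by $-s_{k+1}$ if necessary, we have $\hat\alpha\notin P^+$.

A query $f$ of round $i$ is orthogonal to $\phi_i,\dots,\phi_{k+1}$, and these are the only functions which occur in $g-g_i$. So $gf=g_if$ at every node. The rule, when run on the fixed graphon $g$, therefore receives exactly these answers and outputs $\hat\alpha$. By Proposition~\ref{gap}, $J(\hat\alpha)$ exceeds the cost at every node of $P^+$ by at least $c\varepsilon_k$, and $|P^+|>0$. \qed
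\end{pf}

\begin{remark}
For fixed coefficients, \eqref{eps} shows that the number of rounds necessary and sufficient to guarantee regret at most $\varepsilon$ is $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$. The rank of the hard graphons cannot be much smaller than $k+4$. Indeed, if $g$ has rank $L$, the Lanczos process stops within $L+1$ rounds and gives $J$ exactly.
\end{remark}

\section{Maximal Degree Nodes with Locally Maximal Cost}

We now return to the first and second order conditions in $\alpha$ used in \cite{FGC22}. A smooth version of \eqref{g} shows that imposing them on any fixed number of walk densities does not ensure a local minimum of the cost.

\begin{prop}\label{smooth}
Let (H2) hold and let $k\ge1$. There are a $C^\infty$ graphon of rank at most $k+4$ satisfying (H1), and a node $\alpha^*\in(0,1)$, such that:
\begin{enumerate}
\item $\alpha^*$ is the unique node of maximal degree;
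\item $\delta_j'(\alpha^*)=0$ and $\delta_j''(\alpha^*)<0$ for $j=1,\dots,k$;
\item $J'(\alpha^*)=0$ and $J''(\alpha^*)<0$;
\item $J(\alpha^*)-\min J\ge c\,\varepsilon_k$.
\end{enumerate}
\end{prop}

\begin{pf}
\textit{Step 1} Fix a smooth function $\chi_0$ supported in $(\frac14,\frac34)$, independent of $k$, with $|\chi_0|\le\frac12$ and
\begin{gather*}
\chi_0(\tfrac12)<0,\qquad\chi_0'(\tfrac12)=0,\qquad\chi_0''(\tfrac12)>0,\\
\int\chi_0(x)\,dx=\int(x-\tfrac12)^2\chi_0(x)\,dx=0 .
\end{gather*}
To obtain it, prescribe $\chi_0$ near $\frac12$, correct the two integrals by bumps away from $\frac12$, and scale. Let $\psi_0:[0,1]\to[0,1]$ be smooth, zero near $0$ and $1$, and equal to $1$ on $[\frac1{8k},1-\frac1{8k}]$. For $0<\zeta\le\frac1{6k}$ put
\[
\psi_\zeta(x)=\psi_0(x)\big(1-\zeta(x-\tfrac12)^2\big),\qquad\eta_i=\int_0^1\psi_\zeta(x)^i\,dx .
\]
Then $\eta_1\ge\eta_2\ge1-\frac1{3k}$, so that $\eta_1\eta_2^k\ge\frac13$.

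Take any $\phi_0,\dots,\phi_k$ as in Section 3.2. Divide $S$ into finitely many intervals on which they are all constant, and call these intervals, together with $P$, the cells. Give each cell its affine coordinate $x\in[0,1]$. Let $\psi$ equal $\psi_\zeta(x)$ on every cell. Let $\chi$ equal $\chi_0(x)$ on $P$ and $0$ on $S$, and note that $|\chi|\le\psi$.

Define $g$ by \eqref{g}, with the generators replaced, also inside $g_0$, by the smooth functions
\[
\psi1_S,\ \psi1_P,\ \psi\phi_0,\ \dots,\ \psi\phi_k,\ \chi .
\]
On $S\times S$ this multiplies the step graphon by $\psi\otimes\psi$. For $\alpha\in P$,
\begin{equation}\label{srow}
g(\alpha,\cdot)=(1-\tau)\psi(\alpha)\,\psi+\tau\chi(\alpha)\,\psi\phi_k\in[0,1].
\end{equation}
So $g$ is a smooth graphon of rank at most $k+4$. By \eqref{J}, $J$ is a quadratic polynomial in the new generators, and is smooth as well.

\textit{Step 2} If $f,f'$ are constant on cells, then
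\[
\langle\psi f,1\rangle=\eta_1\langle f,1\rangle,\qquad\langle\psi f,\psi f'\rangle=\eta_2\langle f,f'\rangle .
\]
Moreover, $\chi$ is orthogonal to $1$ and to the other new generators. The orthogonality and sign relations used for Proposition~\ref{gap} are thus preserved.

In particular, the new degree is $\eta_1\psi$ times the old one. By \eqref{deg}, its unique maximum is at the midpoint $\alpha^*$ of $P$. We also retain $p\le\frac34$, $\langle1,B_q\rangle<8$, and $\tau\le U_q\le1$ on $P$.

For $1\le j\le k$, the induction in Step 1 of that proof gives $\delta_{j-1}\perp\psi\phi_k$. By \eqref{srow},
\[
\delta_j=(1-\tau)\langle\psi,\delta_{j-1}\rangle\,\psi\quad\text{on }P,
\]
and the coefficient is positive by induction on $j$. This proves the first two assertions.

\textit{Step 3} Put $D_q=\langle\psi\phi_k,B_q\rangle$. The argument for \eqref{path} gives $D_q\ge\eta_1\eta_2^k\,q^k2^{-k}W$. Hence, for every admissible $\zeta$,
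\[
\int D_q\,d\mu\ge D:=\tfrac13M_k2^{-k}W,
\]
and $m^2D\ge c\varepsilon_k$ by \eqref{weight} and \eqref{moments}. In the coordinate $x$ of $P$, \eqref{srow} gives
\[
K_q(x)=(1-\tau)\langle\psi,B_q\rangle\,\psi_\zeta(x)+\tau D_q\,\chi_0(x),
\]
where $0\le\langle\psi,B_q\rangle<8$. Thus $K_q'(\frac12)=0$, and so $J'(\frac12)=0$. Differentiating \eqref{J} twice,
\begin{align*}
-J''(\tfrac12)&=2m^2\int U_q(\tfrac12)K_q''(\tfrac12)\,d\mu\\
&\ge2m^2\big[\tau^2\chi_0''(\tfrac12)D-16\zeta M_0\big].
\end{align*}
Finally, $\chi_0(\frac14)=0$ and $\psi_\zeta(\frac14)=1-\zeta/16$, so \eqref{diff} gives
\[
J(\tfrac12)-J(\tfrac14)\ge m^2\big[2\tau^2|\chi_0(\tfrac12)|D-\zeta M_0\big].
\]
As $D>0$ does not depend on $\zeta$, the last two assertions hold for $\zeta$ small enough. \qed
\end{pf}

\begin{remark}
This example does not contradict the final proposition of \cite{FGC22}, which has further hypotheses. We note, however, that one of them, (A5), requires $\theta(\lambda)+\theta(\lambda')=\rho/2$ for the nonzero eigenvalues $\lambda,\lambda'$ of $g$, where $\theta(\lambda)=\sqrt{\rho^2/4+(1-\lambda)\kappa}$. Under (H1) each summand exceeds $\rho/2$, so no nonzero graphon meets both conditions. Proposition~\ref{smooth} shows that, among smooth finite rank graphons, strict local maximality of a fixed number of walk densities cannot serve as a replacement for those hypotheses.
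\end{remark}

\section{Conclusion}

For scalar driftless infinite horizon LQG-GMFGs with a common nonzero initial mean, the least worst case regret of deterministic $k$-round rules is $\varepsilon_k$ up to absolute constants. The walk densities $\delta_1,\dots,\delta_k$ already achieve it, so nonlinear processing, node labels and parallel queries gain at most a constant factor. No fixed number of rounds identifies a minimal cost node on all graphons, and a strict local maximum of the first $k$ walk densities can be a strict local maximum of the cost. Randomized rules, and initial means which vary across the network, are not treated here.

\end{document}
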